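# Minimax Rates for Standard Transformers at Every Sequence Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai and Sun proved that, for fixed $n$, Transformers estimate a $\gamma$-Hölder function of $n$ tokens in $[0,1]^d$ from $m$ samples at the rate $m^{-2\gamma/(2\gamma+dn)}$, up to logarithms. This gives no convergence once $n$ exceeds $\log m$. We determine the minimax risk jointly in $m$, $n$ and the number $P$ of groups of positions that the positional encoding distinguishes. For Hölder targets of any order it is
$$\min\Big\{1,\frac{P}{\min\{n,\log m\}}\Big\}^{2\gamma/d}\,m^{-2\gamma/(2\gamma+dn)},$$
up to constants independent of $m$, $n$ and $P$. We then consider targets that, like softmax attention, are analytic in the empirical distribution of the tokens. For these, a polynomial rate is possible if and only if $P=O(\log m)$. When $P=o(\log m)$, the optimal exponent is the single-token exponent $2\gamma/(2\gamma+d)$ at every length. Least squares over Transformers with one attention head attains these bounds, in the Hölder case up to a factor $(\log m)^{C/n}$. We also find the optimal exponent when every token is labelled.

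## 1 Introduction

### 1.1 Background

At a fixed sequence length, the approximation theory of Transformers now parallels that of feedforward networks. Lai and Sun [11] approximated $C^{s,\lambda}([0,1]^{d\times n})$ by standard Transformers and obtained the regression rate $m^{-2\gamma/(2\gamma+dn)}(\log m)^2$, where $\gamma=s+\lambda$. De Feo [6] and Hong, Ko and Song [10] transfer general approximation rates from feedforward networks to Transformers. For ReLU networks in fixed dimension, Nagler [16] removed the logarithmic factors.

Transformers, however, are used on long sequences. The construction in [11] has $n$ attention layers and more than $3^{dn}$ heads, and its rate is of order one when $n\ge\log m$.

Length-independent guarantees are known for models with bounded weights, up to logarithms [7], for targets in which few tokens matter [15, 21], and as upper bounds for causal Transformers [8]. Without positional encoding a Transformer is permutation equivariant, so work on symmetry is also relevant. In fixed dimension, invariance under a finite group $G$ asymptotically multiplies the sample size by $|G|$ [2, 20]. Symmetry also reduces the cost of polynomial approximation in many variables [1]. We know of no matching bounds that are uniform in the sample size and the length. This leads to our first question:

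*How does the minimax risk depend on the sequence length, and do Transformers attain it at every length?*

For long sequences, the answer under finite smoothness is logarithmic, as in functional regression [13]. Hong, Ko and Song [10] ask for function classes on which attention reduces the effective dimension. Our second question is:

*When can long sequences be learned at a polynomial rate although every token matters?*

### 1.2 Main Results

Write $X=(x_1,\dots,x_n)\in\Omega:=[0,1]^{d\times n}$. Let $s\in\mathbb N_{\ge0}$, $0<\lambda\le1$ and $\gamma=s+\lambda$. Divide the positions into $P$ *segments* $I_1,\dots,I_P$ of equal size $w=n/P$, and let $G$ be the group of permutations preserving each segment. The case $P=1$ corresponds to no positional encoding. The case $P=n$ is that of [11].

We use the architecture of [11] with one attention layer and one head:
$$T=\mathcal F_{FF}^{(1)}\circ\mathcal F_{SA}\circ\mathcal F_{FF}^{(0)}\circ\mathcal F_{EB}:\Omega\to\mathbb R^{1\times n},\qquad \mathcal F_{SA}(Z)=Z+W_OW_VZ\,\sigma_S(Z^\top W_K^\top W_QZ).$$
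Here $\sigma_S$ is the column-wise softmax, and each feedforward block applies one ReLU network to every column. The fixed embedding $\mathcal F_{EB}$ appends the $b$-th unit vector of $\mathbb R^P$ to each token in $I_b$.

The class $\mathcal T(M,L)$ consists of such Transformers with block depths at most $L$ and at most $M$ nonzero trainable parameters, all in $[-1,1]$. The widths, the head size and the entries of the dimension vector are also at most $M$.

We consider two target classes. Let $|\cdot|$ be the maximum norm on $\mathbb R^d$. Fix an integer $p\ge s+1$ and put
$$\|H\|:=\Big(\frac1n\sum_{i=1}^n|h_i|^p\Big)^{1/p},\qquad \|(h,H)\|:=|h|+\|H\|.$$

**Definition 1 (Hölder targets).** The class $\mathcal H$ consists of the maps $f=(f_1,\dots,f_n)$ with $f_q(X)=g(x_q,X)$, where $g\in C^s([0,1]^d\times\Omega)$ is $G$-invariant in $X$. For every direction $\mathbf h$ with $\|\mathbf h\|\le1$, we require that $|\partial_{\mathbf h}^kg|\le1$ for $0\le k\le s$, and that $\partial_{\mathbf h}^sg$ be $\lambda$-Hölder with constant $1$ for the norm $\|\cdot\|$.

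For fixed $n=P$, the functions $f_1$ form a set lying between two balls of $C^{s,\lambda}(\Omega)$, so we recover the setting of [11].

Next let $\mathcal B$ be the complex space $C^{s,\lambda}([0,1]^d)$. Its norm is the largest of the sup norms of the partial derivatives of order at most $s$ and the $\lambda$-Hölder seminorms of those of order $s$. Give $(\mathcal B^*)^P$ the maximum norm, and let $\mathcal M\subset(\mathcal B^*)^P$ be the set of $P$-tuples of probability measures. Let $\nu_X\in\mathcal M$ be the tuple of empirical measures of the segments. Fix $0<\varrho\le1$.

**Definition 2 (analytic dependence on the context).** The class $\mathcal A$ consists of the maps $f_q(X)=\operatorname{Re}F(\nu_X)(x_q)$, where $F$ is holomorphic on the open $\varrho$-neighbourhood of $\mathcal M$ and takes values in the unit ball of $\mathcal B$.

Both normalizations are suited to attention. Consider
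$$g(x,X)=\frac{\sum_ie^{\langle\varphi_1(x),\varphi_2(x_i)\rangle}\varphi_3(x_i)}{\sum_ie^{\langle\varphi_1(x),\varphi_2(x_i)\rangle}}.$$
If the $\varphi_j$ are $C^{s+1}$, a multiple of $g$ independent of $n$ defines an element of $\mathcal H$, by Hölder's inequality. If they are $C^{s,\lambda}$, the same holds for $\mathcal A$ with small $\varrho$, as one sees by expanding the exponential in the algebra $\mathcal B$.

Throughout, $c,C>0$ depend only on $d,s,\lambda,p,\varrho$ and may change from line to line. A subscript indicates further dependence. For $0<\epsilon<1$, write $\ell:=\log(e/\epsilon)$.

**Theorem 1.** *Let $J=P\epsilon^{-d/\gamma}$ and $r=\min\{n,J\}$. For every $f\in\mathcal H$ there is $T\in\mathcal T(M,L)$ with $\max_q\|T_q-f_q\|_\infty\le\epsilon$, where*
$$M=(CJ/r)^r\ell^C,\qquad L=(2r\ell)^C.$$

**Theorem 2.** *Let $\delta>0$. For every $f\in\mathcal A$ there is $T\in\mathcal T(M,L)$ with $\max_q\|T_q-f_q\|_\infty\le\epsilon$, where one may take either*
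$$M=e^{C_\delta P}\epsilon^{-d/\gamma-\delta},\quad L=C_\delta(\log M)^C,\qquad\text{or}\qquad M=(e+P/\ell)^{C\ell},\quad L=C(\log M)^C.$$

For regression we observe, as in [11], $m\ge3$ independent pairs
$$Y_i=f_1(X_i)+\xi_i,\qquad X_i\sim\mu,\quad \xi_i\sim N(0,1),$$
with noise independent of the design. For a class $\mathcal C$, let
$$R(\mathcal C):=\inf_{\hat f}\ \sup_\mu\ \sup_{f\in\mathcal C}\ \mathbb E\|\hat f-f_1\|_{L^2(\mu)}^2 .$$
The supremum includes all distributions on $\Omega$, so the tokens of a sequence may be arbitrarily dependent. *Transformer least squares* means least squares over the functions $T_1$ with $T\in\mathcal T(M,L)$, truncated to $[-1,1]$.

**Theorem 3.** *Let $n_*:=\max\{P,\min\{n,\lceil\log m\rceil\}\}$ and*
$$\mathsf R:=(P/n_*)^{2\gamma/d}\,m^{-2\gamma/(2\gamma+dn)}.$$
*For all $m,n,P$, we have $c\,\mathsf R\le R(\mathcal H)\le C\,\mathsf R$. With suitable $M$ and $L$, Transformer least squares has risk at most $C\,\mathsf R\,(\log m)^{C/n}$.*

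Thus Transformers are minimax up to a constant whenever $n\ge\log\log m$. The theorem has three regimes.

| Regime | Order of the minimax risk |
|---|---|
| $n\le\log m$ | $(\lvert G\rvert\,m)^{-2\gamma/(2\gamma+dn)}$ |
| $P\le\log m\le n$ | $(P/\log m)^{2\gamma/d}$ |
| $\log m\le P$ | $1$ |

**Theorem 4.** *Let $\mathsf L:=\log m/\log(e+P/\log m)$. For all $m,n,P$ and every $\delta>0$,*
$$c\,e^{-C\mathsf L}\le R(\mathcal A)\le Ce^{-c\mathsf L},\tag{1}$$
$$c\,m^{-2\gamma/(2\gamma+d)}\le R(\mathcal A)\le e^{C_\delta P}m^{-2\gamma/(2\gamma+d)+\delta}.\tag{2}$$
*Transformer least squares attains both upper bounds.*

Finally, suppose that every position is labelled: $Y_{iq}=f_q(X_i)+\xi_{iq}$, with independent standard Gaussian noises. Define $R_{\rm seq}$ like $R$, using the loss $n^{-1}\sum_q\|\hat f_q-f_q\|^2_{L^2(\mu)}$.

**Theorem 5.** *Let $\mathsf S:=(mn)^{-2\gamma/(2\gamma+d)}+m^{-\min\{1,2\gamma/d\}}$. For every $\delta>0$,*
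$$c\,\mathsf S\le R_{\rm seq}(\mathcal A)\le C_{\delta,P}\,\mathsf S^{1-\delta}.$$
*The upper bound is attained by least squares over a finite set of Transformers.*

### 1.3 Our Contributions

- Theorem 3 gives the exact order of the minimax risk for every sample size, length and smoothness. The gain $|G|$ known from fixed-dimensional asymptotics [2, 20] is valid up to length $\log m$ and saturates there.
- In both classes, the obstacle to learning long sequences is the number of distinguishable positions, with threshold $\log m$. Consistency over $\mathcal H$ holds exactly when $P=o(\log m)$. A polynomial rate over $\mathcal A$ holds exactly when $P=O(\log m)$.
- Theorems 2 and 4 replace $dn$ by $d$ in the exponent, for every $\gamma>0$, without assuming that few tokens matter.
- Theorem 5 shows that labelled tokens count as independent samples up to length about $m^{\min\{d/(2\gamma),\,2\gamma/d\}}$. Beyond that length, the exponent does not improve.

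### 1.4 Organization of This Paper

Section 2 proves the theorems from three propositions, which are established in Sections 3–5. Section 6 concludes.

## 2 Proofs of Main Results

### 2.1 Preliminaries

A *program* is a circuit of affine maps and ReLUs $\sigma_R$ that is run at every token. At one stage, it may average some of its values over the $n$ tokens. Its size counts nodes and edges. Programs compute minima and maxima. They also simulate Boolean circuits, since $a\wedge a'=\sigma_R(a+a'-1)$ and $\neg a=1-a$.

**Lemma 1.** *A program of size $S\ge d+P$ and depth at most $D$, with constants bounded by $2^D$, is realized by an element of $\mathcal T(CSD^3,CD^2)$.*

*Proof.* Replace each constant by one in $[-1,1]$ followed by $D$ doublings. This gives size $CSD$ and depth $CD^2$. Arrange the circuit in layers, carrying values by $y=\sigma_R(y)-\sigma_R(-y)$. To average, set $W_K=W_Q=0$ and let $W_OW_V$ copy the required rows into rows that hold zeros. ∎

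**Lemma 2.** *For $0<\varsigma<1$, the class $\mathcal T(M,L)$ contains a $\varsigma$-net, for the norm $\max_q\|\cdot\|_\infty$, of log-cardinality at most $CM(L\log(2M)+\log(1/\varsigma))$.*

*Proof.* There are at most $(2ML)^{CM}$ choices of depths and sparsity patterns. Fix one. In the entrywise maximum norm, all activations and attention scores are bounded by $(2M)^{CL}$. Softmax columns are probability vectors, and $\|\sigma_S(y)-\sigma_S(y')\|_1\le2\|y-y'\|_\infty$ by [7, Corollary A.7]. Changing one layer at a time therefore shows that the output is $(2M)^{CL}$-Lipschitz in the parameters, independently of $n$. Discretize the parameters. ∎

We use two published risk bounds.

**Lemma 3.** *Suppose $|f_1|\le1$.*

1. *([18, Lemma 4]) Let $\mathcal F$ be a class bounded by $1$, with sup-norm covering number $\mathcal N$ at radius $1/m$. Least squares over $\mathcal F$ has risk at most $C\big(\inf_{h\in\mathcal F}\|h-f_1\|_\infty^2+\log(2\mathcal N)/m\big)$.*
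2. *([14]) For any linear space $V$ of bounded measurable functions, there is an estimator with risk at most $C\big(\inf_{h\in V}\|h-f_1\|_\infty^2+\dim V/m\big)$ for every $\mu$.*

**Lemma 4.** *Let $Z_1,\dots,Z_N\in\Omega$ and $f^\omega\in\mathcal C$ for $\omega\in\{\pm1\}^N$. Suppose that $\omega_jf_1^\omega(Z_j)\ge a/2>0$ for all $j,\omega$, and that*
$$\sum_j\big(f_1^\omega(Z_j)-f_1^{\omega'}(Z_j)\big)^2\le5a^2$$
*whenever $\omega,\omega'$ differ in one sign. If $ma^2\le N$, then $R(\mathcal C)\ge ca^2$.*

*Proof.* Take $\mu$ uniform on the $Z_j$. Neighbouring laws of the sample have Kullback–Leibler divergence at most $5/2$. By Assouad's lemma [22, Theorem 2.12], for some $\omega$ any estimator has at least $cN$ wrong signs in expectation. Each costs at least $a^2/(4N)$. ∎

### 2.2 Proof of Theorem 1

The following proposition counts sequences up to permutation. It is proved in Section 3.

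**Proposition 1.** *Let $K$ be a power of two and $u=\min\{w,K^d\}$. There is a map $\operatorname{key}$ on $\Omega$, with at most $(CK^d/u)^{Pu}$ values, such that*
$$\operatorname{key}(X)=\operatorname{key}(Z)\quad\Longrightarrow\quad\min_{\pi\in G}\|\pi X-Z\|\le C/K .$$
*On sequences with $\beta$-bit coordinates, where $2^\beta\ge K$, it is computable in time polynomial in $n\beta$. If $w\le K^d$, the key lists the dyadic cubes of side $1/K$ that contain tokens.*

Let $W_p$ be the Wasserstein distance for $|\cdot|$. Between empirical measures of equally many points it is attained by a permutation, so
$$\min_{\pi\in G}\|\pi X-Z\|^p=\frac1P\sum_{b=1}^PW_p^p(\nu_{X,b},\nu_{Z,b}).\tag{3}$$

*Proof of Theorem 1.* Take a power of two $K\asymp\epsilon^{-1/\gamma}$, with a large implied constant. Take $\beta\le C\ell$ with $2^\beta\ge K$ and $2^{-\beta\lambda}\le c\epsilon$. Let $\mathcal G=\{0,2^{-\beta},\dots,1\}^d$ and $w_0=2^{\beta p}|\mathcal G|$.

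**Step 1: Rounding.** For $y\in[0,1]$ and integers $k$ and $0\le t<\Theta$, the number $2^{-k}\lfloor2^ky+t/\Theta\rfloor$ lies in $[0,1]$ and is within $2^{-k}$ of $y$. Call $t$ *good for $y$* if $2^ky+t/\Theta$ has distance at least $1/(2\Theta)$ from $\mathbb Z$. At most one $t$ is not good.

For good $t$, a program obtains the binary digits exactly. It extracts them in decreasing order, using $\min\{1,\sigma_R(2\Theta z)\}$ in place of the step function. The digits of an exact integer are extracted in the same way after adding $1/2$.

We run Steps 2 and 3 in $\Theta$ separate channels, one for each $t$.

**Step 2: Recover a short sequence.** At each position $q$ we compute, in binary, a point $x'\in\mathcal G$ and a sequence $X'$ of $n'$ points of $\mathcal G$. They will satisfy
$$|g(x_q,X)-g'(x',X')|\le\epsilon/2\tag{4}$$
in more than half of the channels. Here $g'$ is a fixed function satisfying Definition 1 at length $n'$.

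*Case $w\le w_0^2$.* Put $n'=n$, $g'=g$ and $\Theta=2dn+1$. Round each token to $\mathcal G$, and encode the result together with its segment number as an integer $a_i$. Compute $a_i,\dots,a_i^n$ by a Boolean circuit, average, and multiply by $n$.

As in [25], these power sums determine the multiset $\{a_i\}$. It is recovered in polynomial time by Newton's identities and integer root finding. Let $X'$ list the rounded tokens by segment, and let $x'$ be the rounded $x_q$. At most $dn$ channels fail, and (4) holds in the others.

*Case $w>w_0^2$.* Put $n'=Pw_0$ and $\Theta=2(P|\mathcal G|+d)+1$. Let $\iota$ repeat each token of a length-$n'$ sequence $\lfloor w/w_0\rfloor$ times and fill the rest of each segment with zeros. This linear map has norm at most one. Hence $g'(x,X'):=g(x,\iota X')$ satisfies Definition 1.

For $z\in\mathcal G$, let $\Lambda_z(x)=\Lambda(2^\beta(x-z))$, where
$$\Lambda(y)=\sigma_R\big(1+\min\{0,y_1,\dots,y_d\}-\max\{0,y_1,\dots,y_d\}\big).$$
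These are the hat functions of the standard triangulation of the grid, and they sum to one. Averaging gives the probability vectors
$$h_b(z)=\frac1w\sum_{i\in I_b}\Lambda_z(x_i),\qquad W_p(h_b,\nu_{X,b})\le2^{-\beta}.$$

Round $x_q$ to $x'\in\mathcal G$, and round each $h_b(z)$ to a number $\tilde h_b(z)$ within $1/w_0$. Put $\max\{0,\lfloor w_0\tilde h_b(z)\rfloor-1\}$ copies of $z$ in segment $b$ of $X'$, and complete the segment with zeros. Each count lies in $[w_0h_b(z)-3,\,w_0h_b(z)]$.

The total variation distance between $h_b$ and $\nu_{\iota X',b}$ is therefore at most $3|\mathcal G|/w_0+w_0/w\le4\cdot2^{-\beta p}$. The cube has diameter one, so $W_p(\nu_{X,b},\nu_{\iota X',b})\le C2^{-\beta}$. By (3), the bound (4) holds in every channel that is good for all $P|\mathcal G|+d$ rounded numbers.

In both cases $n'\le\min\{n,Pw_0^2\}\le Cr^C$ and $\Theta\le Cn'$.

**Step 3: Evaluate a Taylor polynomial.** Label $(x',X')$ by $\operatorname{key}(X')$ and the dyadic cube of side $1/K$ containing $x'$. With $u=\min\{w,K^d\}$, there are at most $Pu$ possible cubes for each key. The number of labels is thus at most
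$$Pu\,(CK^d/u)^{Pu}\le(CJ/r)^r.\tag{5}$$
If $n\le J$, this follows from $u=w$. Otherwise it follows from $(CK^d/u)^u\le e^{CK^d}$.

For each label that occurs, store one grid pair $(z,Z)$ with that label and the Taylor coefficients of $g'$ at $(z,Z)$ up to order $s$. There are at most $(dn'+d+1)^s$ coefficients, each bounded by $C$ by polarization. So $C\log(2n'/\epsilon)$ digits per coefficient determine the polynomial to within $\epsilon/4$.

A Boolean circuit computes the label and compares it with all stored labels in parallel. It then solves the assignment problem $\min_\pi\|\pi X'-Z\|^p$ and evaluates the stored polynomial at $(x',\pi X')$. By invariance and Taylor's theorem, the result differs from $g'(x',X')$ by at most $\epsilon/4+(C/K)^\gamma\le\epsilon/2$.

**Step 4: Combine the channels.** Following the idea of [12], output the median of the channels. More than half are within $\epsilon$ of $f_q(X)$, so the median is too.

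Apart from the parallel table lookup, every operation has size polynomial in $n'\beta$. The depth is polynomial in $n'\beta$, and the size is (5) times such a polynomial. Since powers of $r$ can be absorbed into $C^r$, Lemma 1 completes the proof. ∎

**Remark 1.** Select for each $X$ the first good channel. The resulting label and the pair $(x',\pi X')$ do not depend on $f$. Hence all $f_1$ with $f\in\mathcal H$ lie within $\epsilon$ of a single linear space of dimension at most $(CJ/r)^r$.

### 2.3 Proof of Theorem 2

Consider the continuous functions that have degree at most $s+1$ in each variable on each dyadic cube of side $2^{-l}$. Let $\{\psi_{l,j}\}_j$ be their nodal basis for equispaced nodes $z_{l,j}$. The *features of level $l$* of a pair $(x,\nu)$ are $\psi_{l,j}(x)$ and $\int\psi_{l,j}\,d\nu_b$. They are bounded by $C$.

**Proposition 2.** *Let $M$ have either form in Theorem 2. On $[0,1]^d\times\mathcal M$, the function $\operatorname{Re}F(\nu)(x)$ is within $\epsilon/2$ of a polynomial in features of level at most $C\ell$. The polynomial has at most $M$ monomials, degree at most $C\ell$, and coefficients bounded by $e^{C\ell^2}$. For the first form of $M$, the constants may depend on $\delta$.*

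The proof is given in Section 4.

*Proof of Theorem 2.* Each $\psi_{l,j}$ is a polynomial, of bounded degree and with bounded coefficients, in boundedly many ramps $\min\{1,\sigma_R(2^lx^{(a)}-k)\}$, where $x^{(a)}$ is a coordinate of $x$. To obtain $\int\psi_{l,j}\,d\nu_{X,b}$, multiply by the indicator of $I_b$, average, and multiply by $P$. Then evaluate the polynomial of Proposition 2.

By [24, Proposition 3], a ReLU network of size and depth $C\log(e/\eta)$ approximates multiplication on $[-1,1]^2$ within $\eta$. Rescale the factors and replace every product by this network, with $\eta=e^{-C\ell^2}/(MP)$ for a large $C$. The total additional error is at most $\epsilon/2$.

The program has depth $C(\log M)^C$ and size $CM(\log M)^C$. Apply Lemma 1, and absorb the logarithmic factors in the size by adjusting $\delta$ and the constants. ∎

### 2.4 Proof of Theorem 3

The lower bound needs invariant bump functions whose smoothness does not deteriorate with $n$. They are constructed in Section 5.

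**Proposition 3.** *Let $1\le u\le w$ be an integer and let $K\ge u^{1/d}$. There are $N\ge(cK^d/u)^{Pu}$ sequences $Z_j\in\Omega$ and smooth $G$-invariant functions $\phi_j$ with disjoint supports such that*
$$\phi_j(Z_j)=1,\qquad|\partial_H^k\phi_j|\le C(K\|H\|)^k\quad(0\le k\le s+1).$$

*Proof of Theorem 3.* We shall use that $m^{-1/(2\gamma+dk)}\asymp1$ for all $k\ge\log m$.

**Lower bound.** Let $u=\lceil n_*/P\rceil$ and $k=Pu$, so that $n_*\le k\le\min\{n,2n_*\}$. Apply Proposition 3 with
$$K=Cu^{1/d}m^{1/(2\gamma+dk)}.$$
For large $C$ we obtain $N\ge m^{dk/(2\gamma+dk)}$.

Put $a=cK^{-\gamma}$ and $g^\omega(x,X)=a\sum_j\omega_j\phi_j(X)$. The supports are disjoint. Hence, using polarization for the derivative of order $s+1$, we have for $\|H\|\le1$
$$|\partial_H^sg^\omega(X)-\partial_H^sg^\omega(X')|\le CaK^s\min\{1,K\|X-X'\|\}\le\|X-X'\|^\lambda .$$
The derivatives of order at most $s$ are bounded by one. So $g^\omega$ defines an element of $\mathcal H$. Since $ma^2\le N$, Lemma 4 gives
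$$R(\mathcal H)\ge c\,u^{-2\gamma/d}m^{-2\gamma/(2\gamma+dk)}.$$
Either $k=n$ or $k\ge\log m$, so the right side is at least $c\,\mathsf R$.

**Upper bounds.** If $P\ge\log m$ or $m$ is bounded, then $\mathsf R\asymp1$ and there is nothing to prove. Otherwise $n_*=\min\{n,\lceil\log m\rceil\}$.

For $\ell\le C\log m$, we have a risk bound
$$C\Big(\epsilon^2+\frac{A}{m}(C_1J/r)^r\Big)\tag{6}$$
with a constant $C_1\ge e$. Remark 1 and Lemma 3(2) give (6) with $A=1$. For Transformer least squares, Theorem 1 and Lemmas 2 and 3(1) give it with $A=(\log m)^C$.

Set $B=(m/A)^{d/(2\gamma+dn_*)}$, so that $\log B\ge c$. Choose $\epsilon$ by $J=c_1n_*B$, with $c_1$ small. Then
$$\epsilon^2\asymp(P/n_*)^{2\gamma/d}B^{-2\gamma/d}\le C\,\mathsf R\,A^{2\gamma/(2\gamma+dn_*)}.$$
If $\epsilon\ge1$, the desired bound is trivial. Otherwise we claim that
$$(C_1J/r)^r\le e^{-cn_*}B^{n_*}.\tag{7}$$

If $n>n_*$, then $B\le e$ and so $J\le n_*$. Thus only two cases occur.

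- If $r=n=n_*$, the left side of (7) is $(C_1c_1B)^{n_*}$, and (7) follows.
- If $r=J\le n_*$, the logarithm of the left side is at most $n_*\min\{1,c_1B\}\log C_1$. This is at most $\frac12n_*\log B$: the claim is clear for $B\ge C_1^2$, and for smaller $B$ it holds when $c_1$ is small. Since $\log B\ge c$, (7) follows.

Because $AB^{n_*}/m=B^{-2\gamma/d}$, the second term in (6) is at most $C\epsilon^2$. Finally, $A^{2\gamma/(2\gamma+dn_*)}\le C(\log m)^{C/n}$. ∎

**Remark 2.** Smaller symmetries cannot replace permutations. Let $s=0$, and let $G$ be any group of permutations of the positions.

A ball of radius $2/K$ contains at most $C^n$ sequences of the grid of mesh $1/K$, by the lattice count in Section 5. So there are at least $(cK^d)^n/|G|$ orbits $GZ_j$ at mutual distance greater than $2/K$. Apply Lemma 4 to the bumps $\frac12K^{-\gamma}(1-K\operatorname{dist}(X,GZ_j))_+$, with $K=C(|G|m)^{1/(2\gamma+dn)}$. This gives
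$$R(\mathcal H)\ge c\,(|G|m)^{-2\gamma/(2\gamma+dn)}.$$
Groups of order $e^{O(n)}$ therefore gain only a constant factor. They include cyclic shifts and, by [17], all primitive groups other than the symmetric and alternating groups.

### 2.5 Proof of Theorem 4

**Upper bounds.** By Theorem 2 and Lemmas 2 and 3(1), the risk is at most a constant times
$$\epsilon^2+\frac{M(\log M)^C\log m}{m}.$$
The first choice of $M$, with $\epsilon=m^{-\gamma/(2\gamma+d)}$, gives (2).

For (1), use the second choice with $\ell=c_1\mathsf L$. If $c_1\mathsf L\le1$, the bound is trivial. With $\alpha=P/\log m$, we have $\log(e+P/\ell)\le2\log(e+\alpha)+\log(1/c_1)$. Thus $M\le\sqrt m$ for small $c_1$, and the risk is at most $C(e^{-2c_1\mathsf L}+m^{-1/3})\le Ce^{-c\mathsf L}$.

**Lower bounds.** Constant maps $F$ give all targets $f_1(X)=g(x_1)$ with $g$ in the real unit ball of $\mathcal B$. The classical lower bound in dimension $d$ [19] gives (2). It also gives (1) when $P\le6e^2\log m$.

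Now let $P>6e^2\log m$ and $\theta=(6\log m/P)^{1/2}$. By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_m\in\{\pm1\}^P$ with $|\langle v_i,v_j\rangle|\le\theta P$ for $i\ne j$. Put
$$k=\Big\lceil\frac{\log(4m)}{\log(1/\theta)}\Big\rceil\le C(\mathsf L+1).$$
The Gram matrix of the unit vectors $(v_j/\sqrt P)^{\otimes k}$ has norm at most $1+m\theta^k\le5/4$. Hence, for every $y\in\mathbb C^P$,
$$\sum_j|\langle v_j,y\rangle/P|^{2k}\le\tfrac54\max_b|y_b|^{2k}.$$

Let $y_b(\nu)$ be the value of $\nu_b$ on the function $2x^{(1)}-1$, whose norm in $\mathcal B$ is at most $2$. Then $|y_b|\le3$ on the neighbourhood in Definition 2. With $a=\frac45\,9^{-k}$, the maps
$$F^\omega(\nu)=a\sum_{j=1}^m\omega_j\Big(\frac1P\sum_bv_{j,b}\,y_b(\nu)\Big)^{2k},$$
viewed as constant functions of $x$, are therefore admissible.

Choose $Z_j$ so that every token in segment $b$ has first coordinate $(1+v_{j,b})/2$. Then $y(\nu_{Z_j})=v_j$, and $\omega_jf_1^\omega(Z_j)\ge a(1-m\theta^{2k})\ge a/2$. Changing one sign gives a sum of squared differences at most $4a^2(1+m\theta^{4k})\le5a^2$. Lemma 4 with $N=m$ yields $R(\mathcal A)\ge c\,81^{-k}\ge c\,e^{-C\mathsf L}$. ∎

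### 2.6 Proof of Theorem 5

**Upper bound.** Fix $\rho>d/\gamma$ with $\rho\ne2$, and let constants depend on $\rho$ and $P$. For $0<t<1$, Theorem 2 and Lemma 2 give a finite set $\mathcal F_t$ of Transformers with $\log|\mathcal F_t|\le Ct^{-\rho}$ that approximates $\mathcal A$ uniformly within $t$. Discard its members at distance greater than $t$ from $\mathcal A$.

Let $\hat f$ be the least squares estimator over $\mathcal F_\epsilon$, with $\epsilon=(mn)^{-1/(2+\rho)}$. Write $D_h(X)^2=n^{-1}\sum_q(h_q(X)-f_q(X))^2$, and let $\mu_m$ be the empirical distribution of the sequences. Conditionally on the design, the standard Gaussian bound for least squares over a finite set gives
$$\mathbb E\int D_{\hat f}^2\,d\mu_m\le C\Big(\epsilon^2+\frac{\log(2|\mathcal F_\epsilon|)}{mn}\Big)\le C\epsilon^2.$$

We pass from $\mu_m$ to $\mu$ one scale at a time. Every fixed event $E$ satisfies $\mathbb E\exp\big(m\mu(E)/2-m\mu_m(E)\big)\le1$. Thus, for $N$ fixed events,
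$$\mathbb E\max_E\big(\mu(E)-2\mu_m(E)\big)\le\frac{2\log N}{m}.$$
For $\epsilon\le t<1$, some $h\in\mathcal F_t$ is within $2t$ of $\hat f$. Then $\{D_{\hat f}>5t\}\subset\{D_h>3t\}\subset\{D_{\hat f}>t\}$, and consequently
$$\mathbb E\,\mu(D_{\hat f}>5t)\le2\,\mathbb E\,\mu_m(D_{\hat f}>t)+Ct^{-\rho}/m.$$
Since $D_{\hat f}\le3$, integration against $t\,dt$ from $\max\{\epsilon,m^{-1/\rho}\}$ to $1$ gives
$$\mathbb E\int D_{\hat f}^2\,d\mu\le C\big(\epsilon^2+m^{-2/\rho}+m^{-1}\big).$$
Take $\rho$ sufficiently close to $d/\gamma$.

**Lower bound.** Use targets $f_q(X)=g(x_q)$ and three designs.

- With independent uniform tokens there are $mn$ ordinary regression observations, and [19] gives $c\,(mn)^{-2\gamma/(2\gamma+d)}$.
- Let all tokens equal one point, drawn uniformly from $2m$ points at mutual distance at least $c\,m^{-1/d}$. Give these points bumps of height $c\,m^{-\gamma/d}$ with independent random signs. Each point is unobserved with probability at least $1/2$, which gives $c\,m^{-2\gamma/d}$.
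- Use two constant sequences, one of probability $1/(2m)$, and give that one a bump of fixed height and random sign. This gives $c/m$. ∎

A related transition between the number of curves and the number of measurements per curve is known in functional data analysis [4].

## 3 Proof of Proposition 1: Counting Sequences up to Permutation

By (3), it suffices to construct for one segment a key with at most $(CK^d/u)^u$ values, such that equal keys imply $W_p\le C/K$. Write $K=2^k$, and let $\mathcal Q_l$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-l}$.

If $w\le K^d$, take the sorted list of the cubes in $\mathcal Q_k$ that contain the tokens, with multiplicities. There are $\binom{K^d+w-1}{w}\le(2eK^d/w)^w$ such lists.

Suppose $w>K^d$. Rounding masses at one scale, as in [3], would lose a logarithm in the exponent, so we round at all scales. For the empirical measure $\nu$ of the segment, record
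$$\lfloor a_l\,\nu(Q)\rfloor\quad(Q\in\mathcal Q_l,\ 1\le l\le k),\qquad a_l:=2^{dl+(p+1)(k-l)}.$$
The dyadic transport bound [23, Proposition 1] states that
$$W_p^p(\nu,\nu')\le2^{-kp}+\sum_{l=1}^k2^{-(l-1)p}\sum_{Q\in\mathcal Q_l}|\nu(Q)-\nu'(Q)|.$$
For equal keys, the inner sum is at most $2^{-(p+1)(k-l)}$. Hence $W_p^p\le CK^{-p}$.

At level $l$ we record $2^{dl}$ nonnegative integers with sum at most $a_l$. The logarithm of the number of keys is therefore at most
$$\sum_{l=1}^k\log\binom{a_l+2^{dl}}{2^{dl}}\le C\sum_{l=1}^k2^{dl}(1+k-l)\le CK^d.$$
Both kinds of key are computed in polynomial time by sorting and counting. ∎

## 4 Proof of Proposition 2: Sparse Polynomials of Averages

Obtaining sparse polynomials from holomorphy is the method of Cohen, DeVore and Schwab [5]; see [9] for neural operators. Here all features of a given level are treated together, which is possible because a probability measure has total mass one. This preserves the exponent $d/\gamma$ for every $\gamma>0$.

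**Step 1: Decompose a measure by scales.** Let $\Pi_lg=\sum_jg(z_{l,j})\psi_{l,j}$. This operator is local, bounded in the sup norm, and exact on polynomials of degree at most $s$. Hence $\|g-\Pi_lg\|_\infty\le C2^{-\gamma l}\|g\|_{\mathcal B}$.

For a probability measure $\nu$, put $\tau_l(\nu)=(\Pi_l^*-\Pi_{l-1}^*)\nu$. By duality,
$$\|\nu-\Pi_l^*\nu\|_{\mathcal B^*}+\|\tau_l(\nu)\|_{\mathcal B^*}\le C2^{-\gamma l}.\tag{8}$$
The interpolation spaces are nested, so
$$\langle\tau_l(\nu),g\rangle=\sum_j\Big(\int\psi_{l,j}\,d\nu\Big)(g-\Pi_{l-1}g)(z_{l,j}).$$
Thus $\tau_l(\nu)$ is linear in the features of level $l$, with coefficients of norm at most $C$. We apply these operators to tuples componentwise.

**Step 2: Reduce to two complex variables.** Fix $0<\gamma'<\gamma$. By (8), choose $l_0\ge1$ such that every probability measure satisfies
$$\|\nu-\Pi_{l_0}^*\nu\|_{\mathcal B^*}+\sum_{l>l_0}2^{\gamma'l}\|\tau_l(\nu)\|_{\mathcal B^*}<\varrho/2.$$
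Let $\nu^\circ=(\delta_0,\dots,\delta_0)$. For $\nu\in\mathcal M$, put $\kappa=\Pi_{l_0}^*\nu-\nu^\circ$. Its norm is at most $3$. It is linear in the features of level $l_0$, because $\sum_j\psi_{l_0,j}=1$.

Let $h$ be a Riemann map from the unit disc onto $\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\varrho/6\}$, with $h(0)=0$. Put $v_0=h^{-1}(1)$. Define
$$\Phi(v,z)=\Big\langle\Pi_{l_0}^*\delta_x+\sum_{l>l_0}z^l\tau_l(\delta_x),\ F\Big(\nu^\circ+h(v)\kappa+\sum_{l>l_0}z^l\tau_l(\nu)\Big)\Big\rangle.$$

For $|v|<1$ and $|z|<2^{\gamma'}$, the argument of $F$ is at distance less than $\varrho$ from the segment joining $\nu^\circ$ to $\nu$, which lies in $\mathcal M$. So $\Phi$ is holomorphic there and bounded by $2$. Moreover, $\Phi(v_0,1)=F(\nu)(x)$.

Write $\Phi=\sum c_{jk}v^jz^k$. Cauchy's estimates give $|c_{jk}|\le2\cdot2^{-\gamma'k}$. We may therefore choose $j_0\le C\ell$ and $k_0$ with $2^{k_0}\le C\epsilon^{-1/\gamma'}$ so that
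$$\Big|F(\nu)(x)-\sum_{j\le j_0,\ k\le k_0}c_{jk}v_0^j\Big|\le\epsilon/2.\tag{9}$$

Now expand $F$ at the fixed point $\nu^\circ$. Since $h(0)=0$, each $c_{jk}$ is a polynomial in the features. Every monomial has at most $j+1$ factors of level $l_0$, and the levels of its other factors sum to $k$.

The degree of the polynomial in (9) is thus at most $C\ell$. Cauchy's estimates bound the multilinear norm of $D^iF(\nu^\circ)$ by $(i/\varrho)^i$, and the Taylor coefficients of $h^i$ by $2^i$. Its coefficients are therefore bounded by $e^{C\ell^2}$.

**Step 3: Count the monomials.** There are at most $CP2^{dl}$ features of level $l$. For $0<\alpha_0<1$ and $0<\alpha_1<2^{-d}$, the generating function for multisets bounds the number of monomials by
$$\alpha_0^{-j_0-1}(1-\alpha_0)^{-CP2^{dl_0}}\ \alpha_1^{-k_0}\exp\Big(CP\sum_{l\ge1}(2^d\alpha_1)^l\Big).$$
Choose $\gamma'$ close to $\gamma$, then $\alpha_1$ close to $2^{-d}$ and $\alpha_0$ close to $1$. This gives $e^{C_\delta P}\epsilon^{-d/\gamma-\delta}$.

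Alternatively, choose $\gamma'=\gamma/2$ and $\alpha_0=\alpha_1=2^{-d-1}\min\{1,\ell/P\}$. This gives $(e+P/\ell)^{C\ell}$. Taking real parts in (9) completes the proof. ∎

## 5 Proof of Proposition 3: Invariant Bump Functions

Summing a bump over $G$ produces many overlapping terms, while minimizing over $G$ destroys smoothness. We instead construct smooth invariant coordinates that locate clusters of tokens.

**Step 1: Cluster coordinates.** Let $t=1/\lceil u^{1/d}\rceil$, so that $Kt\ge1/2$. Choose disjoint open cubes $Q_1,\dots,Q_u\subset[0,1]^d$ of side $t$, with centres $o_j$.

Index the $Pu$ clusters by $\alpha=(b,j)$. Choose integer sizes $w_\alpha\ge w/(2u)$ that sum to $w$ within each segment.

Fix a smooth $\zeta$ with values in $[0,1]$, compactly supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. Put $\psi=\zeta^p$. Fix also a smooth $\vartheta$ with $\vartheta(1)=1$ that vanishes on $[2,\infty)$. With $y_{ij}=(x_i-o_j)/t$, define
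$$A_\alpha=\frac1{w_\alpha}\sum_{i\in I_b}\psi(y_{ij}),\qquad V_\alpha=\frac1{w_\alpha}\sum_{i\in I_b}\psi(y_{ij})\,y_{ij},\qquad\Gamma_\alpha=t\,\vartheta(A_\alpha)V_\alpha .$$
These functions are $G$-invariant.

Given $z=(z_\alpha)$ with $|z_\alpha|\le t/4$, let $Z(z)$ have $w_\alpha$ tokens of segment $b$ at $o_j+z_\alpha$. Then $\Gamma_\alpha(Z(z))=z_\alpha$.

**Step 2: Bound the derivatives.** Fix $X$ and $H$, and set
$$\eta_\alpha^p=\frac1{w_\alpha}\sum_{i\in I_b,\ x_i\in Q_j}|h_i|^p,\qquad\text{so that}\qquad\frac1{Pu}\sum_\alpha\eta_\alpha^p\le2\|H\|^p.\tag{10}$$
For $k\le s+1\le p$, the derivatives of order $k$ of $\psi(y)$ and $\psi(y)y$ are bounded by $C\psi(y)^{1-k/p}$ and vanish outside $(-\frac12,\frac12)^d$. Hölder's inequality gives
$$|\partial_H^kA_\alpha|+|\partial_H^kV_\alpha|\le CA_\alpha^{1-k/p}(\eta_\alpha/t)^k.$$
The function $\vartheta$ and all its derivatives vanish on $[2,\infty)$. The chain rule therefore yields
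$$|\partial_H^k(K\Gamma_\alpha)|\le CKt\,(\eta_\alpha/t)^k\le C(K\eta_\alpha)^k\qquad(1\le k\le s+1).\tag{11}$$

Define
$$S_z=\frac1{Pu}\sum_\alpha\sqrt{1+K^2\|\Gamma_\alpha-z_\alpha\|_2^2},\qquad\phi_z=\vartheta(S_z).$$
All derivatives of positive order of $y\mapsto\sqrt{1+\|y\|_2^2}$ are bounded. By (10), (11) and $k\le p$,
$$|\partial_H^kS_z|\le\frac{CK^k}{Pu}\sum_\alpha\eta_\alpha^k\le C(K\|H\|)^k\qquad(1\le k\le s+1).$$
The required derivative bounds for $\phi_z$ follow, and $\phi_z(Z(z))=1$.

**Step 3: Separate the supports.** Restrict each $z_\alpha$ to $K^{-1}\mathbb Z^d\cap[-t/4,t/4]^d$. There are at least $(Kt/4)^{dPu}$ choices of $z$.

The support of $\phi_z$ lies in $\{S_z\le2\}$. Hence $\phi_z$ and $\phi_{z'}$ have disjoint supports whenever
$$\sum_\alpha K\|z_\alpha-z'_\alpha\|_2>4Pu.$$
For a given $z$, the number of $z'$ violating this inequality is at most
$$e^{4Pu}\Big(\sum_{y\in\mathbb Z^d}e^{-\|y\|_2}\Big)^{Pu}\le C^{Pu}.$$
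A greedy selection gives at least $(cK^d/u)^{Pu}$ functions with disjoint supports. ∎

## 6 Conclusions

We determined the minimax risk for Hölder targets at every sequence length and showed that Transformer least squares attains it up to a factor $(\log m)^{C/n}$. The curse of length stops at $\log m$ tokens. Under analytic dependence on the context, it disappears from the exponent altogether. In both settings, the limiting quantity is the number of positions that can be distinguished, and its threshold is $\log m$.

The results have limits. They assume equal segments and the normalizations of Definitions 1 and 2. The bound (2) and Theorem 5 identify exponents but not lower-order factors, and (1) determines the logarithm of the risk only up to constants. Our constructions use attention only to average, so they establish the value of symmetry and pooling rather than that of input-dependent attention weights. Whether gradient-based training attains these rates remains open.
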